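\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Explicit Controllers and Black-Box Evaluation Limits\\ for Bilinear Neural Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex design of Shah and Cort\'es for bilinear neural feedback loops returns an implicit controller, whose equation contains the network and must be solved at every sample. We ask how many evaluations of the nonlinearity stabilization actually requires. For each $N$, we give linear matrix inequalities that yield an explicit controller with $N$ layers. For feedforward networks, a finite $N$ recovers the Lyapunov function and the region of attraction certified by the implicit design. The inequalities are also necessary in a black-box sense. If they are infeasible, then no deterministic controller with $N$ rounds of evaluations per sample stabilizes sufficiently many coupled copies of the plant against all time-varying nonlinearities obeying the same quadratic constraints. We then consider fixed contractive networks on the actuators of a linear plant, where old evaluations can be reused. We determine exactly which average evaluation rates allow a deterministic controller to achieve exponential stability with constants independent of the number of copies. For a stabilizable plant with one network of Lipschitz constant $\rho<1$, an average of $N$ evaluations per sample suffices if and only if $\rho^{N+1}\prod_i\max\{1,|\lambda_i|\}<1$, where the $\lambda_i$ are the open-loop eigenvalues of one copy.
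\end{abstract}

\section{Introduction}

A model learned from data often passes the control input through a neural network. A controller for such a model has to undo, at least in part, what the network does. For bilinear neural feedback loops (NFLs), Shah and Cort\'es~\cite{SC} achieve this by placing a copy of the network inside the controller and computing the gains from linear matrix inequalities (LMIs). The input is then the solution of an implicit equation, and the stability guarantee concerns the exact solution. A processor, however, can evaluate the network only a limited number of times per sample. This paper studies how large that number must be and how the evaluations should be spent.

\emph{Literature Review:} The design in~\cite{SC} extends the gain-scheduled bilinear design of~\cite{SBA}, which rests on linear fractional representations (LFRs) and multipliers~\cite{Packard,Scherer}. Implicit neural controllers are also synthesized in~\cite{JAS} and certified in~\cite{CE}. These works do not determine the number of evaluations required. On the explicit side, \cite{Gu} trains recurrent controllers with one activation layer, and \cite{GPKB} characterizes a contraction certificate under linear state feedback. Time-distributed optimization~\cite{LNK} gives iteration counts that are sufficient for stability with a chosen solver. Exact counts are known for solving a single fixed-point equation in high dimension~\cite{Lieder,PR,YRG}, and semidefinite programming has been used to construct optimal first-order methods~\cite{DT}. There the error criterion is prescribed and no plant is involved. We borrow two ideas from that literature: comparing only consecutive iterates~\cite{Lieder,PR}, and the resisting oracle that reveals one new subspace at a time~\cite{NY}. That scaled small-gain tests become necessary for a sufficiently rich uncertainty class is classical~\cite{Shamma}, and \cite{Gyotoku} extracts destabilizing nonlinearities from dual LMIs. Finally, unstable eigenvalues determine the bit rates needed for stabilization~\cite{TM,NE,MS} and the tolerable sector uncertainty at the input~\cite{FX,QGC}. We know of no earlier necessary and sufficient condition for stabilization under a budget of evaluations.

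\emph{Statement of Contributions:} Our first contribution is a convex synthesis of explicit controllers of any prescribed depth (Theorem~\ref{th:synthesis}). Under a well-posedness condition that feedforward networks always satisfy, a depth that we bound explicitly reproduces the guarantees of~\cite{SC} (Proposition~\ref{pr:recovery}). Our second contribution is the converse (Theorem~\ref{th:converse}). For time-varying nonlinearities known only through their quadratic constraints and evaluations, and for sufficiently many coupled copies of the plant, the LMIs are necessary for stabilization by any deterministic controller. The controller may be discontinuous and have unlimited memory, and no Lyapunov function is assumed. Our third contribution concerns linear plants with a fixed contractive network on each actuator. We find the exact region of evaluation rates for dimension-independent exponential stabilization by deterministic controllers (Theorem~\ref{th:rate}). It has the form of a multichannel data-rate theorem in which one evaluation of a $\rho$-Lipschitz network is worth $\log_2(1/\rho)$ bits. Warm starts do not enlarge this region.

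\section{Preliminaries}

We collect\footnote{For matrices, $\langle x,y\rangle=\trace(x^Ty)$, $\|x\|$ is the Frobenius norm, and $\|x\|_*$ is the sum of the singular values. A matrix is a \emph{contraction} if its spectral norm is at most $1$. We write $S^\dagger$ for the pseudoinverse and $\vect[\cdot]$ for vertical stacking. If $S\succeq0$ and the columns of $x$ lie in the range of $S$, we set $\|x\|_S^2=\trace(x^TS^\dagger x)$. Note that the weight is the \emph{inverse} of $S$.} some facts on matrices and quadratic constraints.

\subsection{Weighted Norms and Contractions}

If $S\succ0$, $D\succeq0$, and the columns of $y$ lie in the range of $D$, then
\begin{equation}\label{eq:split}
\|x+Hy\|^2_{S+HDH^T}\le\|x\|_S^2+\|y\|_D^2 .
\end{equation}
Indeed, $x+Hy=K\omega$ with $K=[S^{1/2}\ \ HD^{1/2}]$ and $\|\omega\|^2$ equal to the right side, and $K^T(KK^T)^{-1}K$ is an orthogonal projection.

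Douglas' lemma~\cite{Douglas} states that $YY^T\preceq UU^T$ if and only if $Y=U\Xi$ for a contraction $\Xi$. We need its causal version, which is known from nest algebras and model validation~\cite{KMT,Poolla}.

\begin{lemma}[Causal Interpolation]\label{le:causal}
Let $U=[U_1\cdots U_h]$ and $Y=[Y_1\cdots Y_h]$ satisfy $\sum_{k\le j}Y_kY_k^T\preceq\sum_{k\le j}U_kU_k^T$ for $j=1,\dots,h$. Then $Y=U\Xi$ for a block upper triangular contraction $\Xi$.
\end{lemma}
\begin{proof}
Let $S_j$ be the square root of $\sum_{k\le j}(U_kU_k^T-Y_kY_k^T)$, with $S_0=0$. By Douglas' lemma, $[S_j\ Y_j]=[S_{j-1}\ U_j]O_j$ for a contraction $O_j$. Given a row vector $[u_1\cdots u_h]$, set $\sigma_0=0$ and $[\sigma_j\ y_j]=[\sigma_{j-1}\ u_j]O_j$. The map $u\mapsto y$ is linear and does not increase the norm, and $y_j$ depends only on $u_1,\dots,u_j$. It sends each row of $U$ to the corresponding row of $Y$.
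\end{proof}

\subsection{Block Nonlinearities and Quadratic Constraints}

All signals are matrices with $d$ columns. The ordinary plant has $d=1$. A larger $d$ describes $d$ copies of its linear part, coupled through the nonlinearity.

Fix blocks $i=1,\dots,s$ with positive integer sizes $(r_i,\mu_i,\nu_i)$. Write $p=\vect[p^1,\dots,p^s]$ and $q=\vect[q^1,\dots,q^s]$, where $p^i$ is a stack of $\mu_i$ matrices of size $r_i\times d$ and $q^i$ is a stack of $\nu_i$ such matrices. A hat places the members of a stack side by side, so that $\hat p^i\in\R^{r_i\times\mu_id}$. A map $\Delta:p\mapsto q$ is \emph{admissible} if it acts blockwise, $q^i=\Delta^i(p^i)$, if $\Delta(0)=0$, and if all its increments satisfy
\begin{equation}\label{eq:adm}
(\delta\hat q^i)(\delta\hat q^i)^T\preceq(\delta\hat p^i)(\delta\hat p^i)^T,\qquad i=1,\dots,s .
\end{equation}
When $r_i=1$, this says that $\Delta^i$ is $1$-Lipschitz. Such a block can be one neuron or a whole network. When $\mu_i=1$, the product $p^i\mapsto\zeta\otimes p^i$ with $\zeta\in\R^{\nu_i}$, $\|\zeta\|\le1$, satisfies~\eqref{eq:adm}.

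A \emph{multiplier} is a tuple $T=(\Lambda^1,\dots,\Lambda^s)$ of matrices $0\preceq\Lambda^i\in\R^{r_i\times r_i}$. Multipliers are ordered blockwise. We put
\[
T^p=\diag[I_{\mu_i}\otimes\Lambda^i]_{i=1}^s,\qquad T^q=\diag[I_{\nu_i}\otimes\Lambda^i]_{i=1}^s,
\]
and let $\mathcal T(\mathcal I)$ be the multipliers that vanish outside $\mathcal I\subseteq\{1,\dots,s\}$. By~\eqref{eq:adm}, if the columns of $\delta p$ lie in the range of $T^p$, then those of $\delta q$ lie in the range of $T^q$, and
\begin{equation}\label{eq:qc}
\|\delta q\|_{T^q}\le\|\delta p\|_{T^p}.
\end{equation}

\section{Problem Formulation}

The bilinear NFL of~\cite{SC}, with $z\in\R^l$ and $u\in\R^m$, is
\begin{equation}\label{eq:nfl}
z^+=A_0z+B_0u+\tilde D(z\otimes u)+\phi(u)+\Psi(u)z .
\end{equation}
Here $\phi$ and $\Psi$ are networks whose activation has slopes in $[\alpha,\beta]$, $\alpha<\beta$. We move the target equilibrium to the origin, which lies inside a given ellipsoid $\mathcal Z=\{z_c+\Theta\zeta:\|\zeta\|\le1\}$.

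By~\cite[Sec.~IV-A]{SC}, system~\eqref{eq:nfl} is a linear system in feedback with the shifted activations and with a product $z\otimes w$, where $w$ collects $u$ and the hidden states of $\Psi$. Write each shifted activation as $\frac{\alpha+\beta}2v+\frac{\beta-\alpha}2\sigma(v)$, with $\sigma$ $1$-Lipschitz, and write the product as $z_c\otimes w+(\Theta\otimes I)(\zeta\otimes w)$. For feedforward networks, order the neurons by layer and put the product last. Each block is then fed only by $u$ and earlier blocks, so the linear terms can be absorbed by substitution. This gives
\begin{equation}\label{eq:lfr}
\begin{bmatrix}z^+\\p\end{bmatrix}
=\underbrace{\begin{bmatrix}A\\C\end{bmatrix}}_{\bA}z
+\underbrace{\begin{bmatrix}B\\G\end{bmatrix}}_{\bB}u
+\underbrace{\begin{bmatrix}H\\F\end{bmatrix}}_{\bH}q,
\qquad q=\Delta(p),
\end{equation}
where $F$ is strictly block lower triangular and $\Delta=\Delta_z$ is admissible for each $z\in\mathcal Z$.

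Section~\ref{sec:design} applies to any system~\eqref{eq:lfr} that satisfies the standing assumption
\begin{equation}\label{eq:wp}
T_w^p\succ FT_w^qF^T\quad\text{for some multiplier }T_w\succ0 .
\end{equation}
For feedforward networks it holds with $\Lambda^i=\epsilon^{-i}I$ and $\epsilon$ small. By~\eqref{eq:qc} and Banach's fixed-point theorem, it makes~\eqref{eq:lfr} well posed for every $d$ and every admissible $\Delta$.

We call $P\succ0$, $T\succ0$ an \emph{implicit certificate} if there are gains $K_1,K_2$ such that, with $u=K_1z+K_2q$ in the linear part of~\eqref{eq:lfr},
\begin{equation}\label{eq:implicit}
\|z^+\|_P^2+\|p\|_{T^p}^2<\|z\|_P^2+\|q\|_{T^q}^2\qquad\text{for all }(z,q)\ne0 .
\end{equation}
In our coordinates, this is the dissipation inequality behind the synthesis in~\cite[Sec.~IV-C]{SC}, which uses a subclass of our multipliers. The feedback there is linear in $z$ and the unnormalized block outputs. Strictness of the inequality forces those outputs to vanish when $(z,q)=0$, so it can be written as $u=K_1z+K_2q$. The law is implicit because $q$ depends on $u$.

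A \emph{schedule} is a list $(\mathcal I_1,\dots,\mathcal I_N)$ of sets of blocks, $N\ge0$. At time $t$, a controller with this schedule measures $z(t)$ and performs $N$ rounds. In round $k$ it chooses $p_k^i$ for $i\in\mathcal I_k$ and receives $\Delta_t^i(p_k^i)$, where $\Delta_t$ is the current nonlinearity. It then chooses $u(t)$. Each choice may be any deterministic function of $t$ and of everything observed so far. The \emph{full} schedule evaluates all blocks in every round. A schedule that lists the layers of a network in order describes forward passes.

\textbf{Problem:} Given a schedule, decide whether some controller with that schedule stabilizes~\eqref{eq:lfr} for all admissible nonlinearities, and construct one if so.

\section{Controller Design}\label{sec:design}

We first construct the controller, then compare it with the implicit design, and finally prove the converse.

\subsection{Controller Synthesis}

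Let the rows of $\Pi$ be a basis of the left kernel of $\bB$ (if that kernel is trivial, inequalities involving $\Pi$ are void). Let $\bJ=\vect[0,I]$, so that $\bJ p=\vect[0,p]$. For $P\succ0$ and multipliers $S,T$, define
\[
W(S,T)=\diag[P,S^p]-\bH T^q\bH^T .
\]
Our controller starts from $p_0=0$, $q_0=0$ and computes
\begin{equation}\label{eq:controller}
p_k=p_{k-1}+L_ke_{k-1},\quad q_k=\Delta(p_k)\quad(k=1,\dots,N),\qquad u=Ke_N,
\end{equation}
where $e_k=\bA z+\bH q_k-\bJ p_k$. It has $N$ layers and no algebraic loop.

\begin{theorem}[Explicit Controller Synthesis LMIs]\label{th:synthesis}
Fix a schedule. Suppose there exist $P\succ0$ and multipliers $T_0,\dots,T_N$, with $T_N\succ0$ and $D_k:=T_{k-1}-T_k\in\mathcal T(\mathcal I_k)$, such that
\begin{subequations}\label{eq:lmi}
\begin{align}
\Pi\big(W(T_0,T_0)-\bA P\bA^T\big)\Pi^T&\succ0,\label{eq:lmia}\\
\Pi\,W(T_k,T_{k-1})\,\Pi^T&\succ0,\qquad k=1,\dots,N,\label{eq:lmib}\\
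W(T_N,T_N)&\succ0.\label{eq:lmic}
\end{align}
\end{subequations}
Put $W_k=W(T_k,T_k)$, $Q_k=\Pi W_k\Pi^T$, and
\[
L_k=D_k^p\bJ^T\Pi^TQ_{k-1}^{-1}\Pi,\qquad K=-(\bB^TW_N^{-1}\bB)^\dagger\bB^TW_N^{-1}.
\]
Then~\eqref{eq:controller} follows the schedule, and there is $\eta<1$ such that $\|z^+\|_P\le\eta\|z\|_P$ for every $d$, every $z$, and every admissible $\Delta$. In particular, for the bilinear NFL, if $\mathcal E=\{z:z^TP^{-1}z\le1\}\subseteq\mathcal Z$, then $\mathcal E$ is forward invariant and the origin is exponentially stable on $\mathcal E$.
\end{theorem}
\begin{proof}
For $i\notin\mathcal I_k$ we have $p_k^i=p_{k-1}^i$, so block $i$ needs no evaluation in round $k$. Write $\bar J=\Pi\bJ$ and $\bar H=\Pi\bH$, and let $\tilde Q_k\succ0$ be the matrix in~\eqref{eq:lmib}. Then
\[
Q_{k-1}=\tilde Q_k+\bar JD_k^p\bar J^T,\qquad Q_k=\tilde Q_k+\bar HD_k^q\bar H^T .
\]
Together with~\eqref{eq:lmic}, this shows that every $Q_k$ is positive definite.

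Fix $k$ and set $\lambda=Q_{k-1}^{-1}\Pi e_{k-1}$, $\delta p=p_k-p_{k-1}=D_k^p\bar J^T\lambda$, and $\delta q=q_k-q_{k-1}$. We have
\[
\Pi e_k=Q_{k-1}\lambda-\bar J\delta p+\bar H\delta q=\tilde Q_k\lambda+\bar H\delta q .
\]
By~\eqref{eq:split} and~\eqref{eq:qc},
\[
\|\Pi e_k\|_{Q_k}^2\le\langle\lambda,\tilde Q_k\lambda\rangle+\|\delta p\|^2_{D_k^p}
=\langle\lambda,Q_{k-1}\lambda\rangle=\|\Pi e_{k-1}\|^2_{Q_{k-1}} .
\]
By~\eqref{eq:lmia}, $\Pi\bA P\bA^T\Pi^T\preceq\eta^2Q_0$ for some $\eta\in(0,1)$. Since $e_0=\bA z$, we obtain $\|\Pi e_N\|_{Q_N}\le\eta\|z\|_P$.

The input $u=Ke_N$ minimizes $\|e_N+\bB u\|_{W_N}$. The range of $\bB$ is the kernel of $\Pi$, so the minimum equals $\|\Pi e_N\|_{Q_N}$. The actual plant signals satisfy
\[
\vect[z^+,\,p-p_N]=(e_N+\bB u)+\bH(q-q_N),
\]
and $\diag[P,T_N^p]=W_N+\bH T_N^q\bH^T$. Hence~\eqref{eq:split} gives
\[
\|z^+\|_P^2+\|p-p_N\|_{T_N^p}^2\le\eta^2\|z\|_P^2+\|q-q_N\|_{T_N^q}^2 ,
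\]
and~\eqref{eq:qc} yields $\|z^+\|_P\le\eta\|z\|_P$. The last claim holds because $\Delta_z$ is admissible for $z\in\mathcal Z$.
\end{proof}

The inequalities~\eqref{eq:lmi} are linear and homogeneous in $(P,T_0,\dots,T_N)$, so $\mathcal E\subseteq\mathcal Z$ can always be arranged by scaling. That inclusion is itself an LMI~\cite{SC}, and one can therefore maximize $\trace(P)$ by semidefinite programming. Each extra layer adds one multiplier and constraints of fixed size.

\subsection{Recovery of the Implicit Design}

\begin{proposition}[Finite Depth Suffices]\label{pr:recovery}
Assume~\eqref{eq:wp} and let $(P,T)$ be an implicit certificate. There exist a multiplier $\bar T\succ0$ and numbers $\kappa,\theta>1$ such that
\begin{equation}\label{eq:margin}
W(\bar T,\bar T)\succ0,\qquad\bar T\preceq T\preceq\kappa\bar T,\qquad
\Pi W(S,\theta S)\Pi^T\succ0\ \text{ for }S\in\{T,\bar T\}.
\end{equation}
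For any such choice and any integer $N\ge\log\kappa/\log\theta$, the LMIs~\eqref{eq:lmi} for the full schedule are feasible with the same $P$.
\end{proposition}
\begin{proof}
Inequality~\eqref{eq:implicit} says that a weighted matrix has spectral norm less than one. The same is true of its transpose, which means
\[
\diag[P,T^p]\succ(\bA+\bB K_1)P(\bA+\bB K_1)^T+(\bH+\bB K_2)T^q(\bH+\bB K_2)^T .
\]
Multiplying by $\Pi$ and $\Pi^T$ gives~\eqref{eq:lmia} with $T_0=T$. By~\eqref{eq:wp} and a Schur complement, $\bar T=\epsilon T_w$ satisfies $W(\bar T,\bar T)\succ0$ and $\bar T\preceq T$ for small $\epsilon$. The last condition in~\eqref{eq:margin} now holds at $\theta=1$, hence for some $\theta>1$. Being affine in $S$, it holds on the segment from $\bar T$ to $T$. On this segment choose
\[
T_k=\bar T+\frac{\kappa^{1-k/N}-1}{\kappa-1}(T-\bar T).
\]
These multipliers decrease from $T_0=T$ to $T_N=\bar T$, and
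\[
\kappa^{1/N}T_k-T_{k-1}=\frac{\kappa^{1/N}-1}{\kappa-1}(\kappa\bar T-T)\succeq0 .
\]
Since $\kappa^{1/N}\le\theta$, we get $W(T_k,T_{k-1})\succeq W(T_k,\theta T_k)$, which proves~\eqref{eq:lmib}.
\end{proof}

\subsection{Necessity of the LMIs}

The controller~\eqref{eq:controller} is static, has linear gains, and is analyzed with a quadratic Lyapunov function. The next result shows that none of these restrictions costs an evaluation in the black-box model. Let $n$ be the number of rows of $\bA$, and let $d_*=(2N+3)n+m$.

\begin{theorem}[Exactness]\label{th:converse}
Assume~\eqref{eq:wp}, and fix a schedule and any $d\ge d_*$. The following are equivalent for system~\eqref{eq:lfr} with $d$ columns.
\begin{enumerate}
\item[(i)] The LMIs of Theorem~\ref{th:synthesis} are feasible.
\item[(ii)] A controller of the form~\eqref{eq:controller} with this schedule makes the origin exponentially stable, uniformly over all sequences of admissible maps $\Delta_t$.
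\item[(iii)] Some controller with this schedule achieves $z(t)\to0$ for all $z(0)$ in a neighborhood of the origin and all sequences of linear admissible maps $\Delta_t$.
\end{enumerate}
If they fail, there is a matrix $M\ne0$ such that, for every controller with this schedule and every $z(0)$, some sequence of linear admissible maps makes $\|M^Tz(t)\|_*$ nondecreasing.
\end{theorem}
\begin{proof}
Theorem~\ref{th:synthesis} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose (i) fails. It suffices to prove the last assertion, since there are arbitrarily small $z(0)$ with $M^Tz(0)\neq0$.

\emph{Step 1: a dual solution.} Denote the left sides of~\eqref{eq:lmi} by $\mathcal L_0,\dots,\mathcal L_{N+1}$. They are linear in $(P,D_1,\dots,D_N,T_N)$. Their joint values form a convex cone that misses the open cone of positive definite tuples. Hence there are $\Omega_k\succeq0$, not all zero, with $\sum_k\langle\Omega_k,\mathcal L_k\rangle\le0$ for all allowed variables. By continuity this extends to $P\succeq0$ and $T_N\succeq0$.

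Let $V_k=(\Pi^T\Omega_k\Pi)^{1/2}$ for $k\le N$ and $V_{N+1}=\Omega_{N+1}^{1/2}$. These $n\times n$ matrices are not all zero, and
\begin{equation}\label{eq:kernel}
\bB^TV_k=0\qquad(k\le N).
\end{equation}
Split $V_k=\vect[X_k,Y_k]$ like $\vect[z^+,p]$, and put $U_k=\bH^TV_k$ and $M=\bA^TV_0$. Let $V=[V_0\cdots V_{N+1}]$, and define $X,Y,U$ in the same way. These matrices have $d_0=(N+2)n$ columns, in \emph{groups} numbered $0,\dots,N+1$. The coefficients of $P$, $D_j$ and $T_N$ in $\sum_k\langle\Omega_k,\mathcal L_k\rangle$ give, respectively,
\begin{subequations}
\begin{align}
XX^T&\preceq MM^T,\label{eq:dualP}\\
\sum_{k\le j-1}\hat Y_k^i(\hat Y_k^i)^T&\preceq\sum_{k\le j}\hat U_k^i(\hat U_k^i)^T\qquad(1\le j\le N,\ i\in\mathcal I_j),\label{eq:dualD}\\
\hat Y^i(\hat Y^i)^T&\preceq\hat U^i(\hat U^i)^T\qquad(1\le i\le s).\label{eq:dualT}
\end{align}
\end{subequations}
If $M=0$, then $X=0$ and $U=F^TY$. Pairing~\eqref{eq:dualT} with $T_w$ then gives $\langle Y,(T_w^p-FT_w^qF^T)Y\rangle\le0$, so $Y=0$, contradicting $V\ne0$. Thus $M\neq0$.

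\emph{Step 2: a model nonlinearity.} Fix a block $i$, and order the columns of $\hat U^i$ and $\hat Y^i$ by group. For each $j$ with $i\in\mathcal I_j$, cut $\hat U^i$ after group $j$ and cut $\hat Y^i$ after group $j-1$. By~\eqref{eq:dualD}, \eqref{eq:dualT} and Lemma~\ref{le:causal}, $\hat Y^i=\hat U^i\Xi_i$ for a contraction $\Xi_i$ that is upper triangular with respect to these cuts. Define $\Delta_\circ$ on signals with $d_0$ columns by $\hat q^i=\hat p^i\Xi_i^T$. This map is linear and admissible, and
\begin{equation}\label{eq:adjoint}
\langle U,\Delta_\circ(p)\rangle=\langle Y,p\rangle\qquad\text{for all }p .
\end{equation}
Triangularity gives the following \emph{support property}: if $i\in\mathcal I_j$ and $p^i$ is supported on groups $0,\dots,j-1$, then $\Delta_\circ^i(p^i)$ is supported on groups $0,\dots,j$.

\emph{Step 3: answering the controller.} Fix a time $t$ and let $z=z(t)$. We take
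\[
\Delta_t(p)=\Delta_\circ(pE)E^T,
\]
where $E=[E_0\cdots E_{N+1}]\in\R^{d\times d_0}$ has orthonormal columns. Every such map is linear and admissible. We choose $E$ as the rounds proceed.

First, use a singular value decomposition of $M^Tz$ to choose $E_0$ with $\langle M,zE_0\rangle=\|M^Tz\|_*$. When the controller submits $p_j$ in round $j$ (with zeros in the blocks outside $\mathcal I_j$), choose $E_j$ orthogonal to $E_0,\dots,E_{j-1}$ and to the rows of $z,p_1,\dots,p_j$. When it chooses $u$, take $E_{N+1}$ orthogonal to $E_0,\dots,E_N$ and to the rows of $z,p_1,\dots,p_N,u$. The bound $d\ge d_*$ leaves room for these choices.

Whatever happens after round $j$, the matrix $p_jE$ is supported on groups $0,\dots,j-1$. By the support property, the answers in round $j$ depend only on $E_0,\dots,E_j$, which have already been chosen. The construction is therefore well defined. Since the controller is deterministic, it makes the same choices when run against the completed map $\Delta_t$.

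\emph{Step 4: the next state.} Multiply~\eqref{eq:lfr} on the right by $E$ and take the inner product with $V$:
\[
\langle X,z^+E\rangle+\langle Y,pE\rangle=\langle\bA^TV,zE\rangle+\langle\bB^TV,uE\rangle+\langle U,qE\rangle .
\]
Because $qE=\Delta_\circ(pE)$, the last terms on the two sides cancel by~\eqref{eq:adjoint}. The term in $u$ vanishes by~\eqref{eq:kernel} and $uE_{N+1}=0$. Also, $zE_k=0$ for $k\ge1$. Finally, \eqref{eq:dualP} gives $X=M\Xi$ for a contraction $\Xi$. Hence
\[
\|M^Tz\|_*=\langle M,zE_0\rangle=\langle X,z^+E\rangle=\langle\Xi E^T,M^Tz^+\rangle\le\|M^Tz^+\|_* .
\]
Repeating Steps 3 and 4 at each time completes the proof.
\end{proof}

\begin{remark}[Scope of the Converse]
The lower bound concerns the whole class described by~\eqref{eq:adm}. It does not exclude a cheaper controller that exploits a particular activation or a small $d$. Against a static time-invariant controller, the map chosen in Step 3 can be taken to depend only on the current state. The destabilizing plant is then time invariant, with a state-dependent nonlinearity.
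\end{remark}

As an illustration, consider the scalar bilinear NFL
\[
z^+=az+u+\rho\,\sigma(u)+\gamma zu,\qquad\mathcal Z=[-r,r],
\]
where $|a|>1$, $0<\rho<1$, $\gamma>0$, and $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$. There are two blocks, $p=\vect[u,u]$, and $H=[h_1\ h_2]=[\rho\ \ \gamma r]$. For $T_k=(t_{k1},t_{k2})$, put $\tau_k=(1/t_{k1}+1/t_{k2})^{-1}$ and $g_k=h_1^2t_{k1}+h_2^2t_{k2}$. With the full schedule, \eqref{eq:lmi} reads
\[
P+\tau_0-g_0>a^2P,\qquad P+\tau_k>g_{k-1},\qquad P>g_N .
\]
Let $h=h_1+h_2$. By Cauchy--Schwarz, $g_k\ge h^2\tau_k$, with equality when $t_{ki}$ is proportional to $1/h_i$. The first inequality forces $h<1$, and the others allow $\tau_0$ to approach $P\sum_{j=1}^{N+1}h^{-2j}$. The LMIs are therefore feasible exactly when
\[
\gamma r<|a|^{-1/(N+1)}-\rho .
\]
Once it is positive, the certified radius increases with every added layer. It approaches $(1-\rho)/\gamma$ with a gap of order $1/N$.

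\section{Evaluation Rates for Fixed Networks}

If the network does not change, a controller can reuse old evaluations, for instance to warm-start a solver, and can spread its budget unevenly over time. Theorem~\ref{th:converse} does not cover this situation. We settle it for networks that act on the actuators:
\begin{equation}\label{eq:act}
z^+=Az+\sum_{j=1}^mb_j\big(u_j+\phi_j(u_j)\big),\qquad z\in\R^{l\times d},\quad u_j\in\R^{1\times d}.
\end{equation}
Here $b_j\in\R^l$, and $\phi_j$ is a fixed $\rho_j$-Lipschitz map with $\phi_j(0)=0$ and $0<\rho_j<1$. When the $\phi_j$ are networks, \eqref{eq:act} is a system~\eqref{eq:nfl} with $ld$ states and no bilinear terms.

The controller is deterministic, knows $A,b_j,\rho_j$, measures $z$, and may evaluate the $\phi_j$ in any order and store all results. Applying a nonzero $u_j$ at which $\phi_j$ has not been evaluated is also counted as an evaluation. We call rates $R_1,\dots,R_m>0$ \emph{stabilizing} if there are constants $c,c_0\ge0$ and $\eta\in(0,1)$ with the following property. For every $d$ there is a controller that, for all such $\phi_j$, all $z(0)$ and all $t$, uses at most $R_jt+c_0$ evaluations of $\phi_j$ in the first $t$ samples and achieves
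\begin{equation}\label{eq:exp}
\|z(t)\|\le c\,\eta^t\|z(0)\| .
\end{equation}

For $\mathcal S\subseteq\{1,\dots,m\}$, let $\mathcal C_{\mathcal S}$ be the smallest $A$-invariant subspace containing $\{b_j:j\notin\mathcal S\}$. Define
\[
h_{\mathcal S}=\sum_\lambda\log\max\{1,|\lambda|\},
\]
where $\lambda$ runs over the eigenvalues of $A$ on $\R^l/\mathcal C_{\mathcal S}$, with multiplicity. These are the modes that cannot be controlled without the actuators in $\mathcal S$. We first quantify the effect of one evaluation.

\begin{lemma}[One Correction]\label{le:correction}
Let $P\succ0$, $b\ne0$, $0<\rho<1$ and $\tau\ge0$ satisfy $\tau bb^T\preceq(\rho^{-2}-1)P$. Put $\omega=b^TP^{-1}b$. For $x\in\R^{l\times d}$, let $v=-(\tau+1/\omega)\,b^T(P+\tau bb^T)^{-1}x$. Then
\[
\|x+b(v+e)\|_P\le\|x\|_{P+\tau bb^T}\qquad\text{whenever }\|e\|\le\rho\|v\| .
\]
\end{lemma}
\begin{proof}
Let $\lambda=(P+\tau bb^T)^{-1}x$ and $y=b^T\lambda$. Then $x+b(v+e)=(P\lambda-by/\omega)+be$, and the two terms are orthogonal for the weight $P^{-1}$. The squared norm is thus $\langle\lambda,P\lambda\rangle-\|y\|^2/\omega+\omega\|e\|^2$. The hypothesis means $\rho^2(1+\tau\omega)\le1$, so $\omega\|e\|^2\le(1+\tau\omega)\|y\|^2/\omega$. The squared norm is therefore at most $\langle\lambda,P\lambda\rangle+\tau\|y\|^2=\|x\|^2_{P+\tau bb^T}$.
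\end{proof}

\begin{theorem}[Evaluation-Rate Theorem]\label{th:rate}
Let $(A,[b_1\cdots b_m])$ be stabilizable. Positive rates $R_1,\dots,R_m$ are stabilizing for~\eqref{eq:act} if and only if
\begin{equation}\label{eq:region}
\sum_{j\in\mathcal S}R_j\log\frac1{\rho_j}>h_{\mathcal S}\qquad\text{for every nonempty }\mathcal S\subseteq\{1,\dots,m\}.
\end{equation}
When~\eqref{eq:region} holds, a periodic controller that discards all evaluations after each sample suffices. Necessity holds even if the $\phi_j$ are restricted to linear maps, and hence if they are restricted to ReLU networks.
\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose~\eqref{eq:region} fails for $\mathcal S$, so that $h_{\mathcal S}>0$, and suppose the rates are stabilizing. Set $\phi_j=0$ for $j\notin\mathcal S$. Pass to the quotient of $\R^l$ by the sum of $\mathcal C_{\mathcal S}$ and the stable subspace of $A$. The quotient state $\bar z\in\R^{\bar l\times d}$ is driven only by the actuators in $\mathcal S$, and its system matrix satisfies $|\det\bar A|=e^{h_{\mathcal S}}$. Fix $t$ and take $d\ge\bar l+3\sum_j(R_jt+c_0+1)$. Let $\bar z(0)$ have orthonormal rows, and lift it to $z(0)$ by a fixed right inverse of the quotient map. Then $\|z(0)\|$ does not depend on $t$ or $d$.

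We regard inputs and rows as vectors in $\R^d$. While answering the controller, we maintain a subspace $\mathcal K\subseteq\R^d$, a matrix $f\in\R^{\bar l\times d}$ that vanishes on $\mathcal K^\perp$, subspaces $\mathcal D_j\subseteq\mathcal K$, and linear isometries $O_j:\mathcal D_j\to\mathcal K$, such that
\begin{equation}\label{eq:invariant}
f(p+\rho_jO_jp)=0\qquad(p\in\mathcal D_j,\ j\in\mathcal S).
\end{equation}
Initially $f=\bar z(0)$, $\mathcal K$ is its row space, and $\mathcal D_j=\{0\}$. Write $\Sigma=ff^T$, which is initially $I$. For a subspace $\mathcal U$, let $\Sigma(\mathcal U)=\sum_a(f\epsilon_a)(f\epsilon_a)^T$, where $(\epsilon_a)$ is an orthonormal basis of $\mathcal U$.

An evaluation of $\phi_j$ at $p\in\mathcal D_j$ is answered by $\rho_jO_jp$. If $p\notin\mathcal D_j$, we first extend $O_j$ as follows. Add $p$ to $\mathcal K$, let $\epsilon$ be the unit vector along the component of $p$ orthogonal to $\mathcal D_j$, and put $v=f\epsilon$ and $\Gamma=\Sigma(\mathcal D_j)$. By~\eqref{eq:invariant}, $\Sigma(O_j\mathcal D_j)=\rho_j^{-2}\Gamma$. Hence
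\[
\rho_j^{-2}\Gamma\preceq\Sigma,\qquad\Gamma+vv^T\preceq\Sigma .
\]
It follows that the largest eigenvalue of $\rho_j^{-2}\Sigma^{-1/2}(\Gamma+vv^T)\Sigma^{-1/2}$ is at most $\rho_j^{-2}$ and, by rank-one interlacing, that the others are at most $1$. Let $y$ be a unit eigenvector for the largest one, and let $w=(\rho_j^{-2}-1)^{1/2}\Sigma^{1/2}y$. Then
\begin{equation}\label{eq:det}
\Sigma+ww^T\succeq\rho_j^{-2}(\Gamma+vv^T),\qquad\det(\Sigma+ww^T)=\rho_j^{-2}\det\Sigma .
\end{equation}
Choose orthonormal $\xi_1,\xi_2\perp\mathcal K$, add them to $\mathcal K$, and replace $f$ by $f+w\xi_1^T$. This leaves $f$ unchanged on the old $\mathcal K$ and replaces $\Sigma$ by $\Sigma+ww^T$. Let $\mathcal U$ be the orthogonal complement of $O_j\mathcal D_j$ in the new $\mathcal K$. By~\eqref{eq:det}, $\Sigma(\mathcal U)\succeq\rho_j^{-2}vv^T$. Douglas' lemma gives $\epsilon'\in\mathcal U$ with $\|\epsilon'\|\le1$ and $f\epsilon'=-v/\rho_j$. Adding a multiple of $\xi_2\in\mathcal U\cap\ker f$, we arrange $\|\epsilon'\|=1$. Now add $\epsilon$ to $\mathcal D_j$ and set $O_j\epsilon=\epsilon'$. The map $O_j$ is still an isometry, \eqref{eq:invariant} still holds, and $\dim\mathcal K$ has grown by at most three.

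Applied inputs are treated in the same way. At every stage the $O_j$ extend to orthogonal matrices, so the history is that of a plant with fixed linear maps $\phi_j=\rho_jO_j$. In particular, the controller keeps to its budget, and $d$ is large enough. After $t$ samples, all applied inputs $u_j$, $j\in\mathcal S$, lie in $\mathcal D_j$. Thus~\eqref{eq:invariant} gives $\bar z(t)f^T=\bar A^t\bar z(0)f^T=\bar A^t$. By the Cauchy--Binet formula, the Cauchy--Schwarz inequality and~\eqref{eq:det},
\[
e^{2th_{\mathcal S}}\le\det\big(\bar z(t)\bar z(t)^T\big)\det\Sigma
\le\det\big(\bar z(t)\bar z(t)^T\big)\prod_{j\in\mathcal S}\rho_j^{-2(R_jt+c_0)} .
\]
Since~\eqref{eq:region} fails for $\mathcal S$, we conclude that $\det(\bar z(t)\bar z(t)^T)\ge\prod_{j\in\mathcal S}\rho_j^{2c_0}$. For large $t$ this contradicts~\eqref{eq:exp}.

\emph{Sufficiency.} We construct a controller with $\|u(t)\|\le c'\|z(t)\|$. All gains and constants will be independent of $d$. Stable modes driven by exponentially decaying inputs decay exponentially, so we may discard them. We may thus assume that all eigenvalues of $A$ have modulus at least one and that the pair is controllable.

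Let $\mathcal V\ne\R^l$ be $A$-invariant. The set $\mathcal S=\{j:b_j\notin\mathcal V\}$ is nonempty and $\mathcal C_{\mathcal S}\subseteq\mathcal V$. Writing $A_{/\mathcal V}$ for the quotient map, we get from~\eqref{eq:region}
\begin{equation}\label{eq:star}
\log|\det A_{/\mathcal V}|<\sum_{j:\,b_j\notin\mathcal V}R_j\log\frac1{\rho_j}\qquad\text{for every invariant }\mathcal V\ne\R^l .
\end{equation}
Property~\eqref{eq:star} passes to quotients. We show by induction on $l$ that, for invertible $A$, it yields the required controller. The case $l=0$ is trivial, and actuators with $b_j=0$ are left unused.

Choose a prime $L$ so large that $\lambda\mapsto\lambda^L$ is injective on the spectrum of $A$ and that
\[
g:=|\det A|^{-2L}\prod_{j:\,b_j\neq0}\rho_j^{-2\lfloor R_jL\rfloor}>1 .
\]
The latter is possible by~\eqref{eq:star} with $\mathcal V=\{0\}$. By Hermite interpolation, $A$ is a polynomial in $A^L$.

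Each sample starts from $u=0$ and the predicted next state $x=Az$. A \emph{correction} of actuator $j$ replaces $u_j$ by $u_j+v$ and evaluates $\phi_j$ there. It changes the prediction to $x+b_j(v+e)$, where $\|e\|\le\rho_j\|v\|$, and the controller knows the new prediction. In sample $t=0,\dots,L-1$, schedule $\lfloor R_j(t+1)\rfloor-\lfloor R_jt\rfloor$ corrections of actuator $j$, in any fixed order, and repeat with period $L$. This respects the budget with $c_0=0$. One period is a list of operations $k=1,\dots,k_*$ on $x$, each a multiplication by $A$ or a correction.

Given $P_{k_*}\succ0$, define matrices backward by $P_{k-1}=A^{-1}P_kA^{-T}$ for a multiplication, and by
\[
P_{k-1}=P_k+\tau_kb_jb_j^T,\qquad\tau_k=\frac{\rho_j^{-2}-1}{b_j^TP_k^{-1}b_j},
\]
for a correction of actuator $j$. In the second case $\det P_{k-1}=\rho_j^{-2}\det P_k$ and
\begin{equation}\label{eq:closed}
0\preceq\tau_kb_jb_j^T\preceq(\rho_j^{-2}-1)P_k .
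\end{equation}
Write $P_0=\Phi(P_{k_*})$, so that $\det\Phi(P)=g\det P$. For $0<\varepsilon\le1$, apply Brouwer's theorem to $P\mapsto\Phi(P+\varepsilon I)/\trace\Phi(P+\varepsilon I)$ on $\{P\succeq0:\trace P=1\}$. It gives $P^\varepsilon\succ0$ with $\Phi(P^\varepsilon+\varepsilon I)=\chi_\varepsilon P^\varepsilon$. Taking determinants shows $\chi_\varepsilon\ge g^{1/l}$. By~\eqref{eq:closed}, all the associated $P_k$, $\tau_k$ and $\chi_\varepsilon$ are bounded. Passing to a subsequence as $\varepsilon\to0$, we obtain $P_k\succeq0$ and $\tau_k\ge0$ that satisfy the two recursions for $P_{k-1}$, the bound~\eqref{eq:closed}, and
\[
P_0=\chi P_{k_*}\ne0,\qquad\chi>1 .
\]

By~\eqref{eq:closed}, corrections do not change the range of $P_k$. The range $\mathcal V\ne\{0\}$ of $P_0$ is therefore invariant under $A^L$, hence under $A$, and all $P_k$ have range $\mathcal V$. Moreover, $\tau_k=0$ for corrections with $b_j\notin\mathcal V$, and we drop these from the list. For the system restricted to $\mathcal V$, choose the remaining corrections by Lemma~\ref{le:correction}. If $x_k$ denotes $x$ after operation $k$, then $\|x_k\|_{P_k}\le\|x_{k-1}\|_{P_{k-1}}$. Thus $\|x\|_{P_0}^2$ shrinks by the factor $1/\chi$ in each period.

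Finally, use coordinates $z=\vect[z_1,z_2]$ adapted to $\mathcal V$, with $z_2$ the quotient state. Only actuators with $b_j\notin\mathcal V$ affect $z_2$, and by induction they stabilize it. Apply the controller just built to $z_1$, using the actuators with $b_j\in\mathcal V$. The equation for $z_1$ then has an additional term bounded by a constant times $\|z_2(t)\|$. This term decays exponentially, and the triangle inequality in the norms $\|\cdot\|_{P_k}$ gives~\eqref{eq:exp}.
\end{proof}

With one actuator we can also give the exact threshold when only the controller's own evaluations are counted.

\begin{corollary}[One Network]
Let $m=1$, let $(A,b_1)$ be stabilizable, and let $N\ge0$ be real. Suppose that applying an input is not counted as an evaluation. Then~\eqref{eq:exp} can be achieved with at most $Nt+c_0$ evaluations in the first $t$ samples, with constants independent of $d$, if and only if
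\[
\rho_1^{\,N+1}\prod_{i=1}^l\max\{1,|\lambda_i(A)|\}<1 .
\]
\end{corollary}
\begin{proof}
The condition is~\eqref{eq:region} for $R_1=N+1$. Counting applied inputs adds at most one evaluation per sample, which gives necessity. Conversely, if $A$ is Schur, take $u=0$. Otherwise, the controller constructed above with $R_1=N+1$ makes at least one correction in each sample. The value of $\phi_1$ from the last correction of a sample is never used, so that evaluation can be omitted.
\end{proof}

For $N=0$, this is the sector bound of Fu and Xie~\cite{FX} for quadratic stabilization. Each further evaluation per sample multiplies the tolerable product of unstable eigenvalues by exactly $1/\rho_1$, even if the controller remembers its entire history.

\section{Conclusions}

For bilinear NFLs with feedforward networks, the algebraic loop in the controller of~\cite{SC} can be replaced by finitely many explicit layers without shrinking the certified region of attraction. A chain of LMIs designs these layers and gives the least possible number of them in the high-dimensional, time-varying black-box model. For fixed contractive actuator networks, the rates that permit dimension-independent stabilization are determined by the Lipschitz constants and by the unstable modes that each set of actuators controls. Both lower bounds concern deterministic controllers and large dimension. We have not determined the exact counts in small dimension, or for a fixed network in a general interconnection.

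\end{document}
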